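# Exact conditions for the tightness of the asymptotic variance of particle filters under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic variance in the central limit theorem for the bootstrap particle filter is a function of the observations. Favetto proved that it is tight in time when the hidden chain is strongly mixing and the predictive likelihoods have bounded logarithmic moments of order $1+\delta$. We determine how far the second assumption can be weakened when the data are generated by the model. A given observation density yields tight variances for all strongly mixing chains with a given reference measure if and only if the Rényi divergence of order 2 between the one-step posterior and this measure has finite mean. Otherwise the variances tend to infinity in probability, and the rate $N^{-1/2}$ is lost in the long run, for a chain arbitrarily close to an i.i.d. sequence. For a fixed smooth, strictly totally positive kernel, such as that of reflecting Brownian motion, we give an integral test for tightness, which is also necessary under a likelihood ratio condition. As an application, reflecting Brownian motion observed in additive noise with a smooth, bounded, positive density can have divergent variances, and replacing some of these observations by very precise ones restores tightness.

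**Key Words:** Hidden Markov Model, Particle filter, Asymptotic variance, Tightness, Lower bound, Perpetuity, Total positivity

**Short title:** Exact conditions for tight asymptotic variances.

## 1 Introduction

In a hidden Markov model, a Markov chain $(X_k)$ is seen only through noisy observations $(Y_k)$. The bootstrap particle filter uses $N$ simulated particles to approximate the predictive distribution $\eta_k=\mathcal L(X_k|Y_{0:k-1})$ and the filtering distribution $\pi_k=\mathcal L(X_k|Y_{0:k})$. For fixed $k$ and fixed data, its errors on a test function $\varphi$, multiplied by $\sqrt N$, are asymptotically Gaussian with variances $\Delta_k(\varphi)$ and $\Gamma_k(\varphi)$. Tightness of these random variables in $k$ means that the constant in the Monte Carlo rate does not deteriorate along a typical record.

Deterministic bounds on the variances were obtained by Del Moral and Guionnet (2001) and Chopin (2004) for strongly mixing chains and likelihoods bounded above and below. Del Moral and Jacod (2001b) proved tightness in the linear Gaussian model. Favetto (2012) proved it for all strongly mixing chains under his assumption **(B3)**, a bound on the moments of order $1+\delta$ of the logarithm of the predictive likelihood.

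Later work has mostly relaxed the mixing assumption. Whiteley (2013) uses a multiplicative drift condition. Douc, Moulines and Olsson (2014) prove tightness for stationary ergodic data under a local Doeblin condition, again with logarithmic integrability of the likelihood. Del Moral and Gerber (2026) give recent error bounds on non-compact spaces. All these conditions are sufficient ones. Negative results are known for other algorithms (Heine and Whiteley (2017)) and for the largest error along an infinite trajectory (Gerber (2025)). We know of no earlier result deciding whether a strongly mixing, correctly specified model needs any integrability assumption for tightness.

We show that it does, and we find the exact one. Let $R(y)$ be the second moment of the normalized importance weight produced by one observation $y$. This is the usual measure of the cost of importance sampling (see Agapiou *et al.* (2017)). Theorem 2 states that an observation density gives tight variances for all strongly mixing chains with a given reference measure if and only if $\log R$ is integrable. Sufficiency is a small step from Proposition 4 of Favetto (2012), and the substance lies in the converse.

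For one fixed chain the answer is different, because an informative observation has two opposite effects. It injects Monte Carlo noise, of a size $B(y)$, and it multiplies the earlier errors by a factor comparable to a posterior variance $V(y)$. For smooth, strictly totally positive kernels we bound both effects from above and from below. Theorem 1 then shows that the variances are tight if
$$
\mathbf E\,\frac{b}{M(b)}<\infty,\qquad\text{where } b=1+\log^+B,\quad M(t)=\mathbf E\min(1-\log V,\,t).
$$
Under a likelihood ratio condition, they tend to infinity in probability for an explicit test function when this expectation is infinite. In the divergent case of both theorems, $\sqrt N$ times the actual prediction error also tends to infinity in probability, however $k$ and $N$ tend to infinity.

The test has the form found by Goldie and Maller (2000) for the convergence of a perpetuity with i.i.d. coefficients, which goes back to Erickson (1973). Our Lemma 1 adapts their argument to dependent data. The preservation of monotonicity by totally positive kernels is classical (Karlin (1968)), and the fact that precise observations can accelerate forgetting appears in Atar and Zeitouni (1997). What we add is a two-sided comparison of the particle variance with a perpetuity.

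Section 2 contains the setting and some standard consequences of strong mixing. The estimates and the two theorems are proved in Section 3. Section 4 treats reflecting Brownian motion under three observation schemes. Three probabilistic lemmas are proved in the Appendix.

## 2 Notations, assumptions and preliminary results

The chain $(X_k)$ has state space $\mathcal X$, kernel $Q$ and an arbitrary initial distribution $\eta_0$. Given the chain, the $Y_k$ are independent, and $Y_k$ has density $f(\cdot|X_k)$ with respect to a $\sigma$-finite measure $\kappa$ on a measurable space $\mathcal Y$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation. The following assumptions of Favetto (2012) are in force throughout.

**(A0)** $\mathcal X$ is an interval of $\mathbb R$, and $Q$ is Feller with a positive continuous Lebesgue density.

**(A1)** $Q$ has a stationary distribution with a positive continuous density.

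**(A2)** For a probability measure $\mu$ and constants $0<\epsilon_-<\epsilon_+$, we have $\epsilon_-\mu\le Q(x,\cdot)\le\epsilon_+\mu$ for all $x$.

**(B1)** $f$ is measurable and positive.

**(B2)** For each $y$, the function $f(y|\cdot)$ is continuous and bounded.

Strong mixing refers to **(A2)**. The stationary distribution can always serve as $\mu$, so we assume that $\mu$ has a positive continuous density. Let $\mathcal P$ be the set of probability measures lying between $\epsilon_-\mu$ and $\epsilon_+\mu$. It contains $\mu$ and all measures $\nu Q$. Set $\rho=1-\epsilon_-/\epsilon_+$ and $\Lambda=(\epsilon_+/\epsilon_-)^2$.

One observation of a state drawn from $\mu$ is described by
$$
P(dy)=\mu(f(y|\cdot))\,\kappa(dy),\qquad G_y=\frac{f(y|\cdot)}{\mu(f(y|\cdot))},\qquad \mu_y=G_y\,\mu,\qquad R(y)=\mu(G_y^2).
$$
Thus $\log R(y)\ge0$ is the Rényi divergence of order 2 of the posterior $\mu_y$ from $\mu$. With $\kappa$ normalized so that $f\le1$, Favetto's additional assumption reads

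**(B3)** For some $\delta>0$, $\ \sup_k\mathbf E\,|\log\eta_k(f(Y_k|\cdot))|^{1+\delta}<\infty$.

Write $G_i=G_{Y_i}$, $L_i\varphi=G_i\,Q\varphi$ and $L_{i,k-1}=L_i\cdots L_{k-1}$, which is the identity if $i=k$. Let $\Phi_y(\eta)(\varphi)=\eta(G_yQ\varphi)/\eta(G_y)$, so that $\eta_{k+1}=\Phi_{Y_k}(\eta_k)=\pi_kQ$. The bootstrap filter draws $N$ independent particles from $\eta_0$. At time $k+1$ it draws $N$ conditionally independent particles from $\Phi_{Y_k}(\eta_k^N)$, where $\eta_k^N$ is the empirical measure at time $k$.

For bounded $\varphi$, the asymptotic variance for prediction is (Del Moral and Jacod (2001a))
$$
\Delta_k(\varphi)=\sum_{i=0}^kT_{i,k}(\varphi),\qquad T_{i,k}(\varphi)=\frac{\eta_i\big((L_{i,k-1}(\varphi-\eta_k\varphi))^2\big)}{(\eta_iL_{i,k-1}\mathbf 1)^2}.\tag{1}
$$
The asymptotic variance for filtering satisfies (Favetto (2012), Proposition 1)
$$
\Gamma_k(\varphi)=\Delta_k\Big(\frac{G_k(\varphi-\pi_k\varphi)}{\eta_k(G_k)}\Big),\qquad \Delta_{k+1}(\varphi)=\mathrm{Var}_{\eta_{k+1}}(\varphi)+\Gamma_k(Q\varphi).\tag{2}
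$$
We say that *the variances are tight* if $(\Delta_k(\varphi))_k$ and $(\Gamma_k(\varphi))_k$ are tight for every bounded measurable $\varphi$.

We also consider the filter *started at time $j$ from $\nu$*. It is obtained by putting $\eta_j=\nu$, and its variance is the sum (1) over $j\le i\le k$.

The letters $c,C$ denote positive constants which may change from line to line. They do not depend on the time indices, the data or the starting distribution. For positive numbers or measures, $\asymp$ means comparison in both directions with such constants.

Fix $k$ and $\varphi$ with $\|\varphi\|_\infty\le1$. Put $h_k=\varphi$ and, for $i<k$,
$$
h_i=\frac{QL_{i+1,k-1}\varphi}{QL_{i+1,k-1}\mathbf 1},\qquad \beta_i=\frac{QL_{i+1,k-1}\mathbf 1}{\mu L_{i+1,k-1}\mathbf 1},\qquad \lambda_{i+1}=\frac{L_{i+1,k-1}\mathbf 1}{\mu L_{i+1,k-1}\mathbf 1}\,\mu .
$$
These objects depend only on $Y_{i+1:k-1}$. The next proposition collects standard facts. The contraction argument is that of Del Moral and Guionnet (2001).

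**Proposition 1.**

*(i) We have $\epsilon_-\le\beta_i\le\epsilon_+$ and $\mathrm{osc}(h_i)\le2\rho^{k-i}$. Moreover $\lambda_k=\mu$, and $\lambda_i\asymp\mu_{Y_i}$ for $1\le i<k$.*

*(ii) If $i<k$ and $\eta_i\in\mathcal P$, then*
$$
\eta_k\varphi=\frac{\eta_i(G_i\beta_ih_i)}{\eta_i(G_i\beta_i)},\qquad T_{i,k}(\varphi)\asymp\mu\big(G_i^2(h_i-\eta_k\varphi)^2\big)\le4\rho^{2(k-i)}R(Y_i).\tag{3}
$$

*(iii) Two filters started at time $j$ have filtering distributions at time $j+n$ within total variation distance $\rho^n$.*

*(iv) For $1\le i<k$, the conditional law of $Y_i$ given the other coordinates of $Y_{0:k-1}$ lies between $\Lambda^{-1}P$ and $\Lambda P$.*

**Proof.** The bounds on $\beta_i$ follow from **(A2)**, and $\lambda_i$ is proportional to $G_i\beta_i\mu$. The number $h_i(x)$ is the mean of $h_{i+1}$ under the probability proportional to $Q(x,dx')L_{i+1,k-1}\mathbf 1(x')$. This probability dominates $(1-\rho)\lambda_{i+1}$, so $\mathrm{osc}(h_i)\le\rho\,\mathrm{osc}(h_{i+1})$. This gives (i). The same argument, with $(G_k\varphi,G_k)$ in place of $(\varphi,\mathbf 1)$, gives (iii).

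Up to a common constant factor, $L_{i,k-1}\varphi$ and $L_{i,k-1}\mathbf 1$ equal $G_i\beta_ih_i$ and $G_i\beta_i$. Since $\mu(G_i)=1$, (ii) follows. Finally, the conditional law in (iv) has density $\eta_i(G_y\beta_i)/\eta_i(\beta_i)$ with respect to $P$, and $\eta_i\in\mathcal P$. □

We shall repeatedly use the identity
$$
\mathrm{Cov}_\nu(F_1,F_2)=\tfrac12\iint(F_1(x)-F_1(x'))(F_2(x)-F_2(x'))\,\nu(dx)\nu(dx').\tag{4}
$$

## 3 Tightness and divergence of the asymptotic variances

### 3.1 Two-sided estimates

Lower bounds require the chain to have some memory. We consider the following class of kernels.

**(A3)** There are a continuous non-constant function $u:\mathcal X\to[-1,1]$ and a positive function $q\in C^3([-1,1]^2)$ with $\partial_1\partial_2\log q>0$, such that
$$Q(x,dx')=q(u(x),u(x'))\,\mu(dx').$$

The condition on $q$ is strict total positivity of order 2. Write $\ell=\log q$ and $\|F\|_y=\mu(G_y^2F^2)^{1/2}$, so that $\|\mathbf 1\|_y^2=R(y)$. Define
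$$
m(y)=\mu_y(u),\qquad V(y)=\mathrm{Var}_{\mu_y}(u)\in(0,1],\qquad a(y)=1-\log V(y),
$$
$$
B(y)=\|u-m(y)\|_y^2+R(y)V(y)^2,\qquad B_*(y)=\min_{t\in\mathbb R}\|u-t\|_y^2\le B(y).
$$
For $i<k$, let $S_{i,k}=\sum_{j=i+1}^{k-1}a(Y_j)$, and note that $S_{i,k}\ge k-i-1$.

Under **(A3)** and for $i<k$, we have $h_i=H_i(u)$, where $H_i(s)=\lambda_{i+1}^s(h_{i+1})$ and $\lambda_{i+1}^s$ is the probability proportional to $q(s,u)\lambda_{i+1}$. The slope of $H_i$ is governed by
$$
d_i=\iint|u(x)-u(x')|\,|h_{i+1}(x)-h_{i+1}(x')|\,\lambda_{i+1}(dx)\lambda_{i+1}(dx').
$$

**Proposition 2.** *Assume **(A3)**. There is $\gamma\in(0,1]$ such that, for $i<k$ and $\|\varphi\|_\infty\le1$,*
$$
|H_i'|+|H_i''|\le Cd_i\ \text{ on }[-1,1],\qquad d_i\le Ce^{-\gamma S_{i,k}}.
$$
*If $\varphi=u$, then also $H_i'\ge cd_i$ and $d_i\ge ce^{-CS_{i,k}}$.*

**Proof.** Let $F=\partial_1\ell(s,u)$, and take covariances under $\lambda^s_{i+1}\asymp\lambda_{i+1}$. Differentiation gives
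$$
H_i'(s)=\mathrm{Cov}(F,h_{i+1}),\qquad H_i''(s)=\mathrm{Cov}\big(\partial_1^2\ell(s,u)+(F-\lambda_{i+1}^sF)^2,\ h_{i+1}\big).
$$
In both covariances the first argument is a Lipschitz function of $u$, with a uniform constant. By (4), $|H_i'|+|H_i''|\le Cd_i$.

Since $\lambda_i\asymp\mu_{Y_i}$, it follows that $d_{i-1}\le CV(Y_i)d_i$. With $n=k-i$, iteration gives $d_i\le C_1^ne^{-S_{i,k}}$, while Proposition 1(i) gives $d_i\le C\rho^n$. We take the geometric mean of these two bounds with weights $\gamma$ and $1-\gamma$, where $\gamma$ is so small that $C_1^\gamma\rho^{1-\gamma}\le1$.

Now let $\varphi=u$. If $h_{i+1}$ is a nondecreasing function of $u$, then (4) and $\partial_1\partial_2\ell\ge c$ give $H_i'\ge cd_i$. By backward induction this holds for all $i<k$. Hence $d_{i-1}\ge cV(Y_i)d_i$. As $d_{k-1}=2\mathrm{Var}_\mu(u)>0$, we obtain $d_i\ge c^ne^{-S_{i,k}}$, and $n\le S_{i,k}+1$ finishes the proof. □

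Fix $i<k$. In the rest of this subsection, $m,V,R,B,B_*$ and $\|\cdot\|$ are evaluated at $Y_i$ unless an argument is shown. For a probability $\pi$ on $\mathcal X$, put $e_\pi(t)=\pi(q(u,t))$, so that $\pi Q=e_\pi(u)\mu$. Let $\nu_\pi$ be the probability proportional to $\beta_i\,e_\pi(u)\,\mu_{Y_i}$. By (3), $\eta_k\varphi=\nu_\pi(h_i)$ when $\eta_i=\pi Q$. For $\varphi=u$ the function $H_i$ is strictly increasing, and we define $\xi(\pi)\in[-1,1]$ by
$$
H_i(\xi(\pi))=\nu_\pi(h_i).
$$

**Proposition 3.** *Assume **(A3)**. Then $|\xi(\pi)-m|\le CV$ for every $\pi$. If $\eta_i=\pi Q$ and $\|\varphi\|_\infty\le1$, then*
$$
T_{i,k}(\varphi)\le Ce^{-2\gamma S_{i,k}}B,\qquad T_{i,k}(u)\ge ce^{-CS_{i,k}}\|u-\xi(\pi)\|^2\ge ce^{-CS_{i,k}}B_*.\tag{5}
$$

**Proof.** The function $\beta_ie_\pi(u)$ lies between two positive constants and is a uniformly Lipschitz function of $u$. By (4) and Proposition 2,
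$$
|\nu_\pi(h_i)-\mu_{Y_i}(h_i)|=\frac{|\mathrm{Cov}_{\mu_{Y_i}}(\beta_ie_\pi(u),H_i(u))|}{\mu_{Y_i}(\beta_ie_\pi(u))}\le Cd_iV.
$$
Taylor's formula gives $|\mu_{Y_i}(h_i)-H_i(m)|\le Cd_iV$. Therefore $|\nu_\pi(h_i)-H_i(m)|\le Cd_iV$.

For $\varphi=u$, this and $H_i'\ge cd_i$ prove the first assertion. For general $\varphi$, it gives $|h_i-\eta_k\varphi|\le Cd_i(|u-m|+V)$. For $\varphi=u$ we also have $|h_i-\eta_ku|\ge cd_i|u-\xi(\pi)|$. It remains to insert these bounds in (3) and to use the bounds on $d_i$. □

The two bounds in (5) involve different functions of $Y_i$, because a narrow peak of $G_i$ contributes little if it sits exactly where $u=\xi(\pi)$. The next assumption lets the preceding observation move $\xi(\pi)$ off the peak.

**(B4)** For a set of pairs $(w,w')$ of positive $P\otimes P$ measure, $G_{w'}/G_w$ is a non-constant nondecreasing function of $u$.

When $u$ is strictly monotone, **(B4)** holds for Gaussian additive noise and for the stochastic volatility model, which are Examples 1 and 2 of Favetto (2012). It also holds for an arbitrary observation scheme which is replaced by one of these with positive probability, the choice being recorded.

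**Proposition 4.** *Assume **(A3)** and **(B4)**. There is an integer $r\ge1$ with the following property. For $r<i<k$, there is an event $O_{i,k}\in\sigma(Y_{i-r:k-1})$ with $\mathbf P(O_{i,k}|Y_{i:k-1})\ge c$ on which*
$$
T_{i,k}(u)\ge ce^{-CS_{i,k}}B(Y_i)
$$
*for the filter started from any distribution at any time $j\le i-r$.*

**Proof.** For two probabilities $\pi,\pi'$, let $\chi=e_{\pi'}/e_\pi\asymp1$. Then
$$
H_i(\xi(\pi'))-H_i(\xi(\pi))=\frac{\mathrm{Cov}_{\nu_\pi}(\chi(u),H_i(u))}{\nu_\pi(\chi(u))}.
$$
We have $\nu_\pi\asymp\mu_{Y_i}$, $H_i'\asymp d_i$ and $|\chi'|\le C\|\pi-\pi'\|_{TV}$. Hence (4) gives
$$
|\xi(\pi')-\xi(\pi)|\le CV\|\pi-\pi'\|_{TV},\tag{6}
$$
$$
\xi(\pi')-\xi(\pi)\ge cV\inf\chi'\quad\text{if }\chi'\ge0.\tag{7}
$$

For a pair as in **(B4)**, $m(w')-m(w)=\mathrm{Cov}_{\mu_w}(G_{w'}/G_w,u)>0$. Choose $c_0>0$ so that the set $\mathcal S$ of such pairs with $m(w')-m(w)\ge c_0$ has positive measure.

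Let $\zeta\in\mathcal P$ be the predictive distribution at time $i-1$ of the filter started at time $i-r$ from $\mu$. Let $\tilde\pi_w$ be the probability proportional to $G_w\zeta$. Take $(w,w')\in\mathcal S$, $\pi=\tilde\pi_w$ and $\pi'=\tilde\pi_{w'}$. The probability $\pi^t$ proportional to $q(u,t)\pi$ satisfies $\pi^t\asymp\mu_w$, and so, by (4),
$$
(\log\chi)'(t)=\frac{\mathrm{Cov}_{\pi^t}(G_{w'}/G_w,\ \partial_2\ell(u,t))}{\pi^t(G_{w'}/G_w)}\ge c\,\mathrm{Cov}_{\mu_w}(G_{w'}/G_w,u)\ge cc_0.
$$
By (7), $\xi(\pi')-\xi(\pi)\ge cV$.

Let $z$ be the larger of $\|u-\xi(\pi)\|$ and $\|u-\xi(\pi')\|$. The triangle inequality gives $2z\ge cV\sqrt R$. By Proposition 3, $\|u-m\|\le z+CV\sqrt R$. Therefore $z\ge c_1\sqrt B$, where $c_1>0$ does not depend on $r$.

It follows that the set
$$\mathcal G=\{w:\|u-\xi(\tilde\pi_w)\|\ge c_1\sqrt B\}$$
contains a coordinate of each pair in $\mathcal S$. Thus $P(\mathcal G)\ge\frac12(P\otimes P)(\mathcal S)$. This set depends only on $Y_{i-r:i-2}$ and $Y_{i:k-1}$. By Proposition 1(iv), the event $O_{i,k}=\{Y_{i-1}\in\mathcal G\}$ has conditional probability at least $c$.

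Finally, let $\pi_{i-1}$ come from any filter started no later than $i-r$. By (6) and Proposition 1(iii),
$$
\sqrt R\,|\xi(\pi_{i-1})-\xi(\tilde\pi_{Y_{i-1}})|\le C\rho^{r-1}\sqrt B.
$$
Fix $r$ so that $C\rho^{r-1}\le c_1/2$. On $O_{i,k}$ we then have $\|u-\xi(\pi_{i-1})\|\ge c_1\sqrt B/2$, and (5) applies. □

### 3.2 An integral test for a fixed chain

For $t>0$ and a measurable function $F\ge0$ on $\mathcal Y$, define
$$
M(t)=\int\min(a,t)\,dP,\qquad\Theta(t)=\frac t{M(t)},\qquad I(F)=\int\Theta(1+\log^+F)\,dP.\tag{8}
$$
Both $M$ and $\Theta$ are nondecreasing.

**Theorem 1.** *Assume **(A0)-(A3)** and **(B1)-(B2)**.*

*(i) If $I(B)<\infty$, the variances are tight.*

*(ii) Suppose that $I(B_*)=\infty$, or that $I(B)=\infty$ and **(B4)** holds. Then $\Delta_k(u)$ and $\Gamma_k(Qu)$ tend to infinity in probability. Moreover, under the joint law of the observations and the particles,*
$$
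\sqrt N\,|\eta_k^N(u)-\eta_k(u)|\longrightarrow\infty\quad\text{in probability as }\min(k,N)\to\infty.\tag{9}
$$

*In particular, under **(B4)**, the variances are tight if and only if $I(B)<\infty$.*

**Proof.** Fix $k$ and reverse time. For $1\le n<k$, put
$$W_n=Y_{k-n},\qquad\mathcal F_n=\sigma(W_{1:n}),\qquad S_n=a(W_1)+\dots+a(W_n),$$
with $S_0=0$. Then $S_{k-n,k}=S_{n-1}$. By Proposition 1(iv), Lemma 1 of the Appendix applies to $(W_n)$.

(i) Let $b=1+\log^+B$. By (5), for all $\varphi$ with $\|\varphi\|_\infty\le1$,
$$
T_{k-n,k}(\varphi)\le C\exp\big(b(W_n)-2\gamma S_{n-1}\big),\qquad1\le n<k.\tag{10}
$$
Consider the event that $b(W_n)\le\gamma S_{n-1}+z$ for all $n<k$. By Lemma 1(i), its probability tends to one as $z\to\infty$, uniformly in $k$. On this event, since $S_{n-1}\ge n-1$, the terms (10) have sum at most $Ce^z$. The two remaining terms satisfy $T_{k,k}(\varphi)\le1$ and $T_{0,k}(\varphi)\le C\eta_0(G_0^2)/\eta_0(G_0)^2$.

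Hence $\Delta_k(\varphi)\le Z_k\|\varphi\|_\infty^2$ for a tight sequence $(Z_k)$ which does not depend on $\varphi$. By (2), $\Gamma_k(\varphi)\le CZ_k\|G_k\|_\infty^2\|\varphi\|_\infty^2$ for $k\ge1$. The sequence $(\|G_k\|_\infty)$ is tight by **(B2)** and Proposition 1(iv).

(ii) In the first case let $b=1+\log^+B_*$, let $r=1$, and let $O_{i,k}$ be the sure event. In the second case let $b=1+\log^+B$, with $r$ and $O_{i,k}$ as in Proposition 4. Let $D\ge1$ and $k>K>r$. For $n\le K-r$, set
$$
E_n=\{b(W_n)>D(S_{n-1}+1)\}\cap O_{k-n,k},\qquad p_n=P\{y:b(y)>D(S_{n-1}+1)\}.
$$
Then $E_n\in\mathcal F_{n+r}$ and $\mathbf P(E_n|\mathcal F_{n-1})\ge cp_n$.

Let $n_j=1+j(r+1)$, for those $j\ge0$ with $n_j\le K-r$. The products $\prod_{l\le j}\mathbf 1_{E_{n_l}^c}e^{cp_{n_l}}$ form a supermartingale with mean at most one. Since $(p_n)$ is nonincreasing, $\sum_jp_{n_j}\ge(r+1)^{-1}\sum_{n\le K-r}p_n$. With $\Omega_{K,k}=\bigcup_nE_n$, we obtain for every $z>0$
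$$
\mathbf P(\Omega_{K,k}^c)\le e^{-cz}+\mathbf P\Big(\sum_{n\le K-r}p_n<(r+1)z\Big).
$$
By Lemma 1(ii), $\sup_{k>K}\mathbf P(\Omega_{K,k}^c)\to0$ as $K\to\infty$.

On $E_n$, Proposition 3 or 4 gives
$$T_{k-n,k}(u)\ge c\exp\big(D(S_{n-1}+1)-CS_{n-1}\big)$$
for the filter started at time $k-K$ from any distribution. Given $A>0$, choose $D\ge C$ with $ce^D\ge A$. On $\Omega_{K,k}$, all these filters then have variance at least $A$ at time $k$. Starting from $\eta_{k-K}$ shows that $\Delta_k(u)\ge A$ there. Thus $\Delta_k(u)\to\infty$ in probability, and so does $\Gamma_k(Qu)$, by (2).

To prove (9), condition on the observations and on the particles up to time $k-K-1$. Then $\eta_k(u)$ is a constant, and the later particles form a bootstrap filter started at time $k-K$ from an element of $\mathcal P$. We apply Lemma 2 on the event $\Omega_{K,k}\cap\{\max_{n\le K}\|G_{W_n}\|_\infty\le A'\}$. For every $z>0$, this gives
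$$
\limsup_{N\to\infty}\ \sup_{k>K}\mathbf P\big(\sqrt N|\eta_k^Nu-\eta_ku|\le z\big)\le\frac z{\sqrt A}+\sup_{k>K}\mathbf P(\Omega_{K,k}^c)+K\Lambda P\{y:\|G_y\|_\infty>A'\}.
$$
The right side is made arbitrarily small by choosing $A$, then $K$, then $A'$ large. □

### 3.3 The exact replacement for (B3)

We now fix the observation density and let the chain vary. Neither **(A3)** nor **(B4)** is assumed.

**Theorem 2.** *Let $\mu$ have a positive continuous density on the interval $\mathcal X$, and let $f$ satisfy **(B1)-(B2)**.*

*(i) If $\int\log R\,dP<\infty$, the variances are tight for every kernel $Q$ satisfying **(A0)-(A2)** with this $\mu$, and every $\eta_0$.*

*(ii) If $\int\log R\,dP=\infty$, there is a continuous function $u:\mathcal X\to[-1,1]$ with the following property. For every $\theta\in(0,1)$, the kernel*
$$
Q(x,dx')=(1+\theta u(x)u(x'))\,\mu(dx')
$$
*satisfies **(A0)-(A2)** with $\epsilon_\pm=1\pm\theta$. For this kernel and every $\eta_0$, both $\Delta_k(u)$ and $\Gamma_k(u)$ tend to infinity in probability, and (9) holds.*

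**Proof.** (i) By (3), inequality (10) holds with $a\equiv1$, $b=1+\log R$ and $\gamma=\min(1,-\log\rho)$. For this choice $\Theta(b)=b$, and the proof of Theorem 1(i) applies unchanged.

(ii) Let $\hat\mu_y=G_y^2\mu/R(y)$. Draw $Y$ from $P$, and apply Lemma 3 to the random measure which equals $\mu_Y$ or $\hat\mu_Y$, each with probability $1/2$. After an affine change, we obtain a continuous function $u$ with $|u|\le1$, $\mu(u)=0$ and
$$
\int\big(|\log\mathrm{Var}_{\mu_y}(u)|+|\log\mathrm{Var}_{\hat\mu_y}(u)|\big)\,P(dy)<\infty.\tag{11}
$$
The kernel $Q$ is Markov and Feller, has a positive continuous density, and preserves $\mu$. It satisfies **(A3)** with $q(s,t)=1+\theta st$, since $\partial_1\partial_2\log q=\theta/q^2$.

By (11), $M$ is bounded. Since $B_*(y)=R(y)\mathrm{Var}_{\hat\mu_y}(u)$, (11) also gives $\int\log^+B_*\,dP=\infty$. Hence $I(B_*)=\infty$ and Theorem 1(ii) applies. Finally, $Qu=\theta\mu(u^2)u$, so $\Gamma_k(u)$ is a constant multiple of $\Gamma_k(Qu)$. □

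**Remark.** If $f\le1$, then $R(y)\le\|G_y\|_\infty\le\epsilon_+/\eta_1(f(y|\cdot))$. By Proposition 1(iv), the condition in (i) therefore follows from **(B3)**, even with $\delta=0$ and only at $k=1$.

## 4 Discussion and examples

The function $u$ of Theorem 2 is adapted to $f$ and may be very irregular. We now show that divergence also occurs for a classical signal.

### 4.1 Checking (A3) for reflecting Brownian motion

Let $(X_k)$ be Brownian motion on $[0,1]$, reflected at both ends and sampled with step $\tau>0$. Take for $\mu$ the Lebesgue measure, and let $u(x)=\cos\pi x$. The transition density is $q_\tau(u(x),u(x'))$, where
$$
q_\tau(s,t)=1+2\sum_{n\ge1}e^{-\pi^2n^2\tau/2}\,\mathrm{Ch}_n(s)\,\mathrm{Ch}_n(t)
$$
and $\mathrm{Ch}_n$ is the $n$-th Chebyshev polynomial. The function $q_\tau$ is entire, and positive on $[-1,1]^2$. Assumptions **(A0)-(A2)** hold, and $Qu=e^{-\pi^2\tau/2}u$.

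**Proposition 5.** *This kernel satisfies **(A3)** for every $\tau>0$.*

**Proof.** The function
$$
\mathcal K_\tau(s,s';t,t')=\frac{q_\tau(s,t)q_\tau(s',t')-q_\tau(s,t')q_\tau(s',t)}{(s-s')(t-t')}
$$
extends to an entire function, which equals $q_\tau^2\,\partial_1\partial_2\log q_\tau$ when $s=s'$ and $t=t'$. By Karlin and McGregor (1959), the $2\times2$ determinants of the transition density of a one-dimensional diffusion are nonnegative when the initial and final points are ordered alike. Hence $\mathcal K_\tau\ge0$ on $[-1,1]^4$.

Let $\bar\mu$ be the image of $\mu$ under $u$, and let $\varpi(dv,dv')=\frac12(v-v')^2\bar\mu(dv)\bar\mu(dv')$. The relation $Qu=e^{-\pi^2\tau/2}u$ and the semigroup property give
$$
\int\mathcal K_\tau(s,s';\cdot)\,d\varpi=e^{-\pi^2\tau/2},\qquad\mathcal K_{2\tau}(s,s';t,t')=\int\mathcal K_\tau(s,s';\cdot)\,\mathcal K_\tau(t,t';\cdot)\,d\varpi.
$$
By continuity, these identities also hold when arguments coincide. The first shows that the analytic function $\mathcal K_\tau(s,s';\cdot)$ is not identically zero, so it is positive $\varpi$-almost everywhere. The second then shows that $\mathcal K_{2\tau}>0$ on all of $[-1,1]^4$. As $\tau$ is arbitrary, the result follows. □

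For this signal we have, for every observation density,
$$
a\le C+4\log R.\tag{12}
$$
Indeed, the set $\{|u-m|\le2\sqrt V\}$ has posterior probability at least $3/4$ and Lebesgue measure at most $CV^{1/4}$. The Cauchy-Schwarz inequality gives $9/16\le CRV^{1/4}$.

### 4.2 Additive noise

Let $\mathcal X=[0,1]$ and $Y_k=X_k+\varepsilon_k$. The $\varepsilon_k$ are i.i.d., independent of the chain, with a bounded, continuous, positive density $g$.

**Proposition 6.**

*(i) If $\mathbf E\log(1+|\varepsilon_0|)<\infty$, the variances are tight for every kernel satisfying **(A0)-(A2)**.*

*(ii) Let $\Psi\ge0$ be nondecreasing, with $\Psi(t)=o(\log t)$ as $t\to\infty$. There is a bounded, positive, $C^\infty$ density $g$ with $\mathbf E\Psi(|\varepsilon_0|)<\infty$ such that, for reflecting Brownian motion with any step and $u(x)=\cos\pi x$, both $\Delta_k(u)$ and $\Gamma_k(u)$ tend to infinity in probability, and (9) holds.*

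**Proof.** Let $\bar g(y)=\mu(g(y-\cdot))$ be the density of $P$. Then $R\le\|g\|_\infty/\bar g$, and the inequality $\log z\le z$ gives
$$
\log R(y)\le C+2\log(2+|y|)+\frac{(2+|y|)^{-2}}{\bar g(y)}.\tag{13}
$$
The last term has $P$-integral one. Theorem 2 now gives (i).

For (ii), choose positive integers $j_l$ with $j_{l+1}\ge2j_l$ and $\Psi(2^{j_l+3})\le2^{-l}j_l$. Let $\mathcal N_l$ be the set of integers in $[2^{j_l},2^{j_l+1})$, and put $w_l=2^{-j_l}/j_l$. Let $\chi\ge0$ be smooth, non-zero and supported in $[-\frac1{20},\frac1{20}]$. Take $g(t)$ proportional to
$$
e^{-t^2}+\sum_{l\ge1}\sum_{n\in\mathcal N_l}\Big[\chi\Big(\frac{t-4n}{w_l}\Big)+\chi\Big(\frac{t-4n-1/2}{w_l}\Big)\Big].\tag{14}
$$
The peaks of index $l$ lie in $[0,2^{j_l+3}]$ and have total mass $\asymp1/j_l$. Thus $g$ is well defined and $\mathbf E\Psi(|\varepsilon_0|)<\infty$. By (12) and (13),
$$
M(j_l)\le C+C\,\mathbf E\min\big(\log(3+|\varepsilon_0|),j_l\big)\le C+C\sum_{l'}\frac{\min(j_{l'},j_l)}{j_{l'}}\le Cl.
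$$

Let $y\in4n+[0.6,0.9]$ with $n\in\mathcal N_l$. On $[0,1]$, the function $g(y-\cdot)$ has two complete peaks, centred in $[0.1,0.4]$ and in $[0.6,0.9]$. The Gaussian term is at most $e^{-n^2}\le w_l$ there. Hence $\bar g(y)\asymp w_l$, and the integral of $G_y^2$ over each peak is at least $c/w_l$. We have $u\ge c$ on one peak and $u\le-c$ on the other. Therefore $B_*(y)\ge c/w_l\ge c2^{j_l}$.

For each $l$, these values of $y$ form a set of $P$-measure at least $c/j_l$, and the sets are disjoint. For large $l$, we have $1+\log^+B_*\ge j_l/2$ on the $l$-th set. So, for some $l_0$,
$$
I(B_*)\ge c\sum_{l\ge l_0}\frac1{j_l}\,\frac{j_l}{M(j_l)}\ge c\sum_{l\ge l_0}\frac1l=\infty .
$$
Theorem 1(ii) applies, and $Qu$ is a multiple of $u$. □

### 4.3 Precise observations can restore tightness

We keep the reflecting Brownian signal. For this chain, integrability of $\log R$ is not necessary.

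**Example 1.** Suppose that $f(y|\cdot)$ is log-concave for every $y$. Let $v\le1/4$ be the variance of the distribution $\mu_y$. A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala (2007), Lemma 5.5). Since $V\le\pi^2v$,
$$
B\le\|G_y\|_\infty(V+V^2)\le2\pi^2\sqrt v\le\pi^2 .
$$
The variances are therefore tight, with no moment assumption. If $\eta_0=\mu=\mu Q$, then (5) even gives $\Delta_k(\varphi)\le C\|\varphi\|_\infty^2$ for all $k$ and all data.

This applies to $Y_k=(\sigma_k,X_k+\sigma_kU_k)$, where the $U_k$ are standard Gaussian and the $\sigma_k$ are i.i.d., all independent of each other and of the chain. Take $\mathbf P(\log(1/\sigma_k)>t)=t^{-1/2}$ for $t\ge1$. Under $P$, the conditional mean of $V$ given $\sigma$ is a Bayes risk. It is at most the risk of the estimator $\cos\pi(X+\sigma U)$, hence at most $\pi^2\sigma^2$. By Markov's inequality, $P(a>t)\ge ct^{-1/2}$, and so
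$$
M(t)\ge c\sqrt t,\qquad t\ge1.\tag{15}
$$
By (12), $\int\log R\,dP=\infty$ in this model, and **(B3)** fails.

**Example 2.** Fix $\alpha\in(0,1)$. At each time, independently, use the Gaussian scheme just described with probability $\alpha$, and the additive noise (14) otherwise. The choice is part of the observation. The measure $P$ is then the corresponding mixture, and the functions $G_y$ are unchanged.

Inequality (15) persists with a constant depending on $\alpha$, so $\Theta(t)\le C\sqrt t$ for $t\ge1$. On the Gaussian component $B$ is bounded. On the other component we use $B\le5R$ and (13). This gives
$$
I(B)\le C+C\,\mathbf E\sqrt{\log(3+|\varepsilon_0|)}\le C+C\sum_lj_l^{-1/2}<\infty .
$$
The variances diverge for $\alpha=0$, by Proposition 6, and they are tight for every $\alpha>0$. The observations which restore tightness themselves violate **(B3)**.

## 5 Appendix

### 5.1 An integral test for dependent sequences

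For i.i.d. variables, the following test is due to Erickson (1973) and Goldie and Maller (2000).

**Lemma 1.** *Let $W_1,\dots,W_K$ be such that the conditional law of each $W_n$ given $W_{1:n-1}$ lies between $\Lambda^{-1}P$ and $\Lambda P$. Let $a,b:\mathcal Y\to[1,\infty)$ be measurable. Put $S_n=\sum_{j\le n}a(W_j)$, and define $M$ and $\Theta$ by (8).*

*(i) For $\gamma\in(0,1]$ and $z>0$,*
$$
\mathbf P\big(\exists n\le K:\ b(W_n)>\gamma S_{n-1}+z\big)\le\frac{2\Lambda^2}\gamma\int_{\{b>z\}}\Theta(b)\,dP.
$$

*(ii) If $\int\Theta(b)\,dP=\infty$ and $D\ge1$, then $\sum_{n\le K}P\{y:b(y)>D(S_{n-1}+1)\}$ tends to infinity in probability as $K\to\infty$, uniformly over all such sequences.*

**Proof.** Since $M$ is nondecreasing, $\Theta(st)\le s\Theta(t)$ for $s\ge1$.

(i) For every $t>0$, we have $\sum_n\mathbf 1\{S_{n-1}\le t\}\min(a(W_n),t)\le2t$. Taking expectations gives $\sum_n\mathbf P(S_{n-1}\le t)\le2\Lambda\Theta(t)$. The probability in (i) is therefore at most
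$$
\Lambda\int_{\{b>z\}}\sum_n\mathbf P\big(S_{n-1}\le b(y)/\gamma\big)\,P(dy)\le2\Lambda^2\int_{\{b>z\}}\Theta(b/\gamma)\,dP.
$$

(ii) All integrals below are over $\{b\ge2D\}$. On this set, put
$$
t_y=\frac{b(y)}{2D},\qquad w_y=\min(\Theta(t_y),K),\qquad Z_y=\#\{n\le K:S_{n-1}<t_y\}.
$$
The sum in (ii) is at least $\int Z_y\,P(dy)$. By monotone convergence, $\bar w=\int w_y\,P(dy)\to\infty$ as $K\to\infty$.

Let $0<s<1$ and $j=\lfloor sw_y\rfloor<K$. If $Z_y\le sw_y$, then $S_j\ge t_y$, and so $\sum_{n\le j}\min(a(W_n),t_y)\ge t_y$. By Markov's inequality,
$$\mathbf P(Z_y\le sw_y)\le j\Lambda/\Theta(t_y)\le\Lambda s.$$
Hence $\int w_y\mathbf 1\{Z_y\le sw_y\}\,P(dy)$ has mean at most $\Lambda s\bar w$. With probability at least $1-2\Lambda s$ it is at most $\bar w/2$, and then $\int Z_y\,P(dy)\ge s\bar w/2$. □

### 5.2 A uniform central limit theorem

**Lemma 2.** *Fix $K$, $A$, $A'$, $z>0$ and a bounded function $u$. Consider all $\eta_0\in\mathcal P$ and all fixed data $y_{0:K-1}$ such that $\max_j\|G_{y_j}\|_\infty\le A'$ and $\Delta_K(u)\ge A$. Then*
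$$
\limsup_{N\to\infty}\ \sup_{\eta_0,\,y_{0:K-1}}\ \sup_{t\in\mathbb R}\ \mathbf P\big(\sqrt N\,|\eta_K^N(u)-t|\le z\big)\le z/\sqrt A.
$$

**Proof.** We check that the usual martingale proof allows $\eta_0$ and the data to depend on $N$. Here constants may depend on $K$, $A'$ and $\|u\|_\infty$. Let $\bar\eta_0^N=\eta_0$ and $\bar\eta_j^N=\Phi_{y_{j-1}}(\eta_{j-1}^N)$. Since $\eta_j(G_j)\ge\epsilon_-$, every bounded $\psi$ satisfies
$$
|\bar\eta_{j+1}^N\psi-\eta_{j+1}\psi|\le\epsilon_-^{-1}\big(|(\eta_j^N-\eta_j)(G_jQ\psi)|+\|\psi\|_\infty|(\eta_j^N-\eta_j)(G_j)|\big).
$$
By induction, for $j\le K$,
$$
\mathbf E|\eta_j^N\psi-\eta_j\psi|+\mathbf E|\bar\eta_j^N\psi-\eta_j\psi|\le C\|\psi\|_\infty/\sqrt N.\tag{16}
$$

Put $Z_j^N=\prod_{l<j}\eta_l^N(G_l)$ and $Z_j=\prod_{l<j}\eta_l(G_l)\in[\epsilon_-^j,\epsilon_+^j]$. Put also $\psi_j=L_{j,K-1}(u-\eta_Ku)$, so that $\eta_j\psi_j=0$. A telescoping sum gives
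$$
\sqrt N\,Z_K^N(\eta_K^Nu-\eta_Ku)=\sum_{j=0}^K\sqrt N\,Z_j^N(\eta_j^N-\bar\eta_j^N)(\psi_j).
$$
When the particles are revealed one at a time, the right side is a sum of martingale differences bounded by $C/\sqrt N$. Their conditional variances add up to $\sum_j(Z_j^N)^2\mathrm{Var}_{\bar\eta_j^N}(\psi_j)$. By (16), this differs from $\sum_jZ_j^2\eta_j(\psi_j^2)=Z_K^2\Delta_K(u)$ by a term which tends to zero in probability. Likewise $Z_K^N/Z_K\to1$ in probability.

By the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1), $\sqrt N(\eta_K^Nu-\eta_Ku)/\sqrt{\Delta_K(u)}$ converges in law to $\mathcal N(0,1)$ along every admissible sequence. The distribution functions then converge uniformly. An interval of length $2z/\sqrt A$ has Gaussian measure at most $z/\sqrt A$, which proves the lemma. □

### 5.3 A continuous function with integrable log-variance

**Lemma 3.** *Let $\nu$ be a random probability measure on $\mathbb R$ which is almost surely absolutely continuous. There is a deterministic continuous function $u$ with $|u|\le1$ and $\mathbf E|\log\mathrm{Var}_\nu(u)|<\infty$.*

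**Proof.** By the Riemann-Lebesgue lemma, $\mathrm{Var}_\nu(\cos\omega x)\to1/2$ almost surely as $\omega\to\infty$. Choose $\omega_n$ so that $\mathbf P(\mathrm{Var}_\nu(\cos\omega_nx)<1/4)\le2^{-n}$. The first index $n(\nu)$ at which this variance is at least $1/4$ then has finite mean.

Let $U_1,U_2,\dots$ be uniform on $[-1,1]$, independent of each other and of $\nu$. Put
$$u(x)=\sum_{n\ge1}2^{-n}U_n\cos\omega_nx.$$
This function is continuous and $|u|\le1$.

Condition on $\nu$ and on all $U_j$ with $j\ne n$, where $n=n(\nu)$. Then $\mathrm{Var}_\nu(u)$ is a nonnegative quadratic polynomial in $U_n$, with leading coefficient at least $4^{-n-1}$. It is therefore at least $4^{-n-1}(U_n-t_0)^2$, for some $t_0$ not depending on $U_n$. Since $\mathbf E\log^+(1/|U_n-t_0|)\le1$ for every $t_0$, we get
$$
\mathbf E|\log\mathrm{Var}_\nu(u)|\le(\mathbf E\,n(\nu)+1)\log4+2<\infty.
$$
By Fubini's theorem, almost every realization of $(U_n)$ gives a suitable function. □
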